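# An Exact Efficiency Bound for Linear Policy Evaluation with Few Visits per State

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal instrumental variable for least-squares temporal difference (LSTD) learning involves two conditional moments at every state. We determine the efficiency bound when these moments cannot be learned, because the number of states grows with the sample size. We assume an exactly linear value function of fixed dimension, a fixed discount factor, bounded data and parameters, and noise variances bounded away from zero. The data are independent transitions, or one rapidly mixing trajectory that seldom returns quickly to a rare state. We 1) give a variational formula for the information, in terms of how visit rates and one-step laws are distributed over states, 2) prove that its inverse, when it exists, is a local asymptotic minimax lower bound for all estimators, and 3) construct one estimator that attains this bound without knowing the distribution. The estimator builds its instrument from later as well as earlier visits. In random environments, instruments computed from the past alone can lose an arbitrarily large factor.

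## 1. Introduction

Policy evaluation is the task of estimating a value function from observed transitions. With linear function approximation, the standard batch method is LSTD (Bradtke & Barto, 1996). Ueno et al. (2008) formulated this task as semiparametric inference and found the instrumental variable of least asymptotic variance. It is the conditional mean of the feature difference divided by the conditional variance of the temporal difference error. The resulting information, which we call $F_*$, is the classical one for conditional moment models (Chamberlain, 1987; Wefelmeyer, 1996). Ueno et al. (2011) extended the analysis to martingale estimating functions.

This theory fixes the environment, so every state is eventually visited many times. Function approximation, however, is used because states are too numerous for that. At a state visited once, the sample average of the feature difference is the regressor itself, which is not a valid instrument. Finite-sample analyses allow large state spaces (Duan et al., 2021; Li et al., 2023), but they give rates, and do not identify the best attainable variance.

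Related questions have been studied for regression with many instruments (Bekker, 1994). Leave-one-out instruments restore consistency there (Angrist et al., 1999), at the cost of an extra variance term (Chao et al., 2012). The optimality results we know of assume normal errors (Hahn, 2002; Chioda & Jansson, 2009) or restrict the class of estimators (Anderson et al., 2010; Kolesár, 2018). In models with one nuisance parameter per group, efficient scores are usually found by conditioning on a sufficient statistic (Bickel & Ritov, 1987; Amari & Kawanabe, 1997). That route is unavailable here, since the law at each state is arbitrary apart from one linear constraint.

In this article, we solve the problem under Assumptions 1–3 below, for any growth rate of the number of states. The information $\mathcal I$ equals $F_*$ minus the value of a penalized prediction problem. One predicts the optimal instrument from the other visits to the same state, and pays for the correlation of the prediction with their noise. As the main results, we show that $\mathcal I^{-1}$ is a local minimax lower bound for all estimators (Theorem 1) and that one estimator attains it (Theorem 2). The bound of Ueno et al. is the special case of infinitely many visits per state. We also show that martingale estimating functions computed from the data can be arbitrarily inefficient (Proposition 2).

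## 2. Background

### 2.1. MDPs and Policy Evaluation

A finite Markov decision process (MDP) under a fixed policy is a Markov chain with random rewards. We call it, together with a feature map $\phi:\mathcal S\to\mathbb R^m$, an *environment*. The dimension $m$ and the discount factor $\gamma\in[0,1)$ are fixed. The environment may change with the sample size $N$.

A transition from $s$ to $s'$ yields the *observation* $o=(\phi(s),r,\phi(s'))$. Its law $P_s$ is the *type* of $s$. For $o=(\phi,r,\phi')$ and a type $P$, put

$$x(o)=\phi-\gamma\phi',\quad \epsilon(o)=r-x(o)^\top\theta,\quad \bar x=P(x),\quad \sigma^2=P(\epsilon^2),$$

where $P(g)=\int g\,dP$. The instrument of Ueno et al. is $z^*=\bar x/\sigma^2$.

**Assumption 1.** *The value function is $\phi(s)^\top\theta$. Equivalently, $P_s(\epsilon)=0$ for every $s$.*

**Assumption 2.** *For a constant $L\ge1$, we have $\|\phi\|,|r|,\|\theta\|\le L$, and $\sigma^2\ge1/L$ at every state.*

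An estimator knows the feature map and receives $N$ pairs $(s_t,o_t)$ from one of two schemes.

- **(I)** The pairs are independent, and $s_t$ has an unknown distribution $d$, which may be off-policy.
- **(T)** The pairs form one trajectory with an arbitrary initial law. Here $d$ is the stationary distribution.

Let $\lambda_s=Nd(s)$ be the *visit rate* of $s$. The next assumption concerns only (T). For (I), we set $b=1$ and $\rho=0$.

**Assumption 3.** *For a known integer $b=b_N\in[(\log N)^3,N^{1/4}]$, the total variation mixing time is at most $b/(\log N)^2$. With $\rho(s)=\sum_{j=1}^{2b}\Pr(s_j=s\mid s_0=s)$,*

$$\sum_s\frac{d(s)\rho(s)}{1+\lambda_s}\le\frac1{b\log N}.\tag{1}$$

Condition (1) limits short cycles through rare states. It holds if $|\mathcal S|\le N/(2b^2\log N)$, or if no transition probability exceeds $1/(2b^2\log N)$. It also allows sparse chains with few short cycles. It excludes lazy chains with bounded visit rates. An environment satisfying the assumptions is *admissible*.

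The *profile* of an environment is the law $G$ of $(\lambda_s,P_s)$ for $s\sim d$, together with $\theta$. More generally, a profile with constant $L$ is any law of a rate $\lambda\in[0,\infty]$ and a type $P$, together with a $\theta$, that satisfies $P(\epsilon)=0$ and Assumption 2 almost surely. In (T), we also require *balance*: $\phi$ and $\phi'$ have the same law under $\int P\,dG$. Stationarity ensures this for actual environments.

We fix a metric for weak convergence of $G$ and convergence of $\theta$. The profiles with constant $L$ form a compact set, so every admissible sequence has a subsequence with convergent profiles.

### 2.2. Semiparametric Model and Estimating Functions

The nuisance parameters are the rates and types of all states. To describe what the rest of the data reveal about one transition, draw $(\lambda,P)\sim G$, then $K\sim\mathrm{Poisson}(\lambda)$, and then a multiset $\omega$ of $K$ independent observations from $P$. We identify $\omega$ with $(K,\hat P)$, where $\hat P$ is its empirical law, or zero if $K=0$. If $\lambda=\infty$, we set $\omega=(\infty,P)$. The space of these $\omega$ is compact. Expectation in this experiment is written $\mathbb E_G$.

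An *instrument* is a bounded measurable function $z(\phi,\omega)$. We usually omit $\phi$, and write $\omega\pm o$ for adding or removing an observation. For finite $\omega$, define

$$f_z(\omega)=\sum_{o\in\omega}\epsilon(o)\,z(\omega-o),\qquad v_z(\omega)=\int\epsilon(o)\,z(\omega+o)\,P(do).$$

Set

$$A(z)=\mathbb E_G[z\bar x^\top],\qquad M(z)=\mathbb E_G[\sigma^2zz^\top+\lambda v_zv_z^\top],\tag{2}$$

where the last term is taken to be zero if $\lambda=\infty$.

**Lemma 1.** *On $k+1$ independent draws from $P$, the function $f_z$ has mean zero and second moment*

$$(k+1)\big\{\sigma^2\,\mathbb E[zz^\top\mid K=k,P]+k\,\mathbb E[v_zv_z^\top\mid K=k-1,P]\big\}.$$

*Consequently, if $o$ is a further draw from $P$,*

$$M(z)=\mathbb E_G\Big[\frac{(f_zf_z^\top)(\omega+o)}{K+1};\lambda<\infty\Big]+\mathbb E_G[\sigma^2zz^\top;\lambda=\infty].\tag{3}$$

**Proof** Each residual is centered and independent of its own instrument. This gives the mean and the diagonal terms. Given the other $k-1$ draws, the product of two distinct summands has mean $v_zv_z^\top$. Eq. (3) follows because the Poisson probabilities satisfy $kp_k(\lambda)=\lambda p_{k-1}(\lambda)$. (Q.E.D.)

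Call a function *stable* if it is continuous and changes by at most $C/(K+1)$ when one observation is added to $\omega$. For stable $z$, we have $\|v_z\|\le C'/(K+1)$, because $P(\epsilon)=0$. We will use

$$\lambda\,\mathbb E(K+1)^{-1}\le1,\qquad \lambda\,\mathbb E(K+1)^{-2}\le2/\lambda.\tag{4}$$

The second bound and the law of large numbers show that, for stable $z$, the conditional means of the terms in (2) are continuous in $(\lambda,P,\theta)$, including at $\lambda=\infty$. Hence $A(z)$ and $M(z)$ are continuous in the profile.

To use such instruments on a trajectory, cut it alternately into discarded gaps of length $\lceil b/\sqrt{\log N}\rceil$ and *blocks* of length $b$. The retained size is $N_0=(1-o(1))N$. Each gap brings the chain within $o(1/N)$ of stationarity. The blocks are therefore jointly within total variation $o(1)$ of independent stationary segments. Our losses are bounded, so we treat them as such. In (I), each transition is a block and $N_0=N$.

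For a retained time $t$, let $\omega_t$ be the multiset of observations made at $s_t$ in all *other* blocks. Write $\epsilon_t=\epsilon(o_t)$.

**Lemma 2.** *The following hold uniformly over admissible environments, with $G$ the environment's own profile.*

*(i) If $g(o,\omega)$ is continuous, and stable in $\omega$ uniformly in $o$, then $N_0^{-1}\sum_tg(o_t,\omega_t)-\mathbb E_G\,g(o,\omega)\to0$ in mean square.*

*(ii) If $z$ is stable, then $U=\sum_t\epsilon_tz(\omega_t)$ has mean zero, and $N^{-1}\mathbb E[UU^\top]-M(z)\to0$.*

The proof is given in Appendix B.1.

## 3. Main Results

Define the *information* $\mathcal I=\mathcal I(G)$ by

$$u^\top\mathcal Iu=\sup_z\{2A(z)u-M(z)\},\qquad u\in\mathbb R^m,\tag{5}$$

where $z$ ranges over scalar instruments with $M(z)<\infty$. The right side is a squared Hilbert dual norm, and hence a quadratic form in $u$. With $F_*=\mathbb E_G[\bar x\bar x^\top/\sigma^2]$, completing the square gives

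$$\boxed{\,u^\top(F_*-\mathcal I)u=\inf_z\ \mathbb E_G\big[\sigma^2(z-u^\top z^*)^2+\lambda v_z^2\big].}\tag{6}$$

The first term is the error in predicting the optimal instrument. The second arises because each observation supplies a residual and also enters the instruments of other observations.

The objective in (5) is a sum over $k\in\{0,1,\dots,\infty\}$ of terms that involve $z$ only on multisets of size $k$. We call these *levels*. Level $k$ is at most

$$\mathbb E_G[(\bar x^\top u)^2/\sigma^2;\,K=k],\tag{7}$$

and this value is attained for $k=\infty$.

Let $F_0=\mathbb E_G\big[\mathbb E(\bar x|\phi)\mathbb E(\bar x|\phi)^\top/\mathbb E(\sigma^2|\phi)\big]$. This is the information available to instruments that depend only on the current feature.

**Proposition 1.**

*(a) $F_0\preceq\mathcal I\preceq F_*$. The first is an equality if $\lambda=0$ almost surely, and the second if $\lambda=\infty$ almost surely.*

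*(b) If $\lambda<\infty$ almost surely, then $\mathcal I=F_*$ if and only if $z^*$ is almost surely a function of $\phi$.*

*(c) $\mathcal I$ is nonsingular if $F_*$ is nonsingular and $\lambda>0$ almost surely. For a balanced profile, it suffices that $\mathbb E_G[\phi\phi^\top]$ be nonsingular.*

**Proof** Instruments depending only on $\phi$ have $v_z=0$. With (6), this gives (a) and sufficiency in (b). If the infimum in (6) is zero, then $\inf_z\mathbb E_G[e^{-\lambda}\sigma^2(z(\phi,\emptyset)-u^\top z^*)^2]=0$, which gives necessity.

For (c), $u^\top\mathcal Iu=0$ forces $A(z)u=0$ for every $z$ in (5). In the first case, take $z=1\{K\in\{1,\infty\}\}\hat P(x)^\top u$, which yields $\bar x^\top u=0$ almost surely. In the second, take $z=\phi^\top u$, for which $A(z)u\ge(1-\gamma)\mathbb E_G(\phi^\top u)^2$. (Q.E.D.)

For $Q\succeq0$ and $\kappa>0$, let $\ell_\kappa(y)=\min\{\kappa,y^\top Qy\}$. Let $\mathcal M_N(G,\delta)$ be the set of admissible environments with profile within $\delta$ of $G$. Both theorems hold in both sampling schemes.

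**Theorem 1.** *Let $G$ be a profile with constant $L_0$ and nonsingular $\mathcal I(G)$. Let $L$ be sufficiently large in terms of $L_0$. For every $\delta,\kappa>0$ and every sequence of estimators,*

$$\liminf_{N\to\infty}\ \sup_{\mathcal M_N(G,\delta)}\mathbb E\,\ell_\kappa\big(\sqrt N(\hat\theta-\theta)\big)\ \ge\ \mathbb E\,\ell_\kappa(Z),\qquad Z\sim\mathcal N(0,\mathcal I(G)^{-1}).$$

The proof is given in Appendix A.

To attain the bound, we use a fixed dictionary. Let $\psi_1,\psi_2,\dots$ list the functions $1\{K\ge k\}g(\phi,\hat P)$, where $k\ge0$ is an integer and $g$ is a finite product of coordinates of $\phi$ and moments of $\hat P$. Each is stable. Rescale $\psi_j$ so that its supremum and its stability constant are at most $2^{-j}$.

**Lemma 3.** *The supremum in (5) is unchanged if $z$ is restricted to finite linear combinations of the $\psi_j$.*

**Proof** Fix $z$ with $M(z)<\infty$. By the Stone–Weierstrass theorem, some polynomial $g$ in the moments is uniformly close to $\hat P(x)^\top u/\max\{\hat P(\epsilon^2),1/L\}$. It nearly maximizes level $\infty$.

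Replace $z$ by $g$ on $K>k_0$. The finite levels above $k_0$ then contribute $O(\Pr(k_0<K<\infty)+1/k_0)$, by (4). This tends to zero as $k_0\to\infty$, as does their original contribution.

For $k\le k_0$, we have $\mathbb E_G[\lambda v_z^2;K=k-1]\le Ck\,\mathbb E_G[z^2;K=k]$. Thus level $k$ is continuous in the $L^2$ norm of $z$ on $\{K=k\}$. Polynomials in $\phi$ and the moments are dense in that space. (Q.E.D.)

Algorithm 1 is a regularized two-step method of moments with these jackknife instruments. We call it jLSTD. It returns zero if a required inverse does not exist.

---

**Algorithm 1** The pseudo code of jLSTD.

// Form the instruments, with $z=(\psi_1,\dots,\psi_q)^\top$

$z_t\leftarrow z(\omega_t),\qquad\hat A\leftarrow N_0^{-1}\sum_tz_tx(o_t)^\top,\qquad\hat y\leftarrow N_0^{-1}\sum_tz_tr(o_t)$

// Compute pilot residuals

$\tilde\theta\leftarrow(\hat A^\top\hat A)^{-1}\hat A^\top\hat y,\qquad\tilde\epsilon(o)\leftarrow r(o)-x(o)^\top\tilde\theta$

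// Estimate both terms of $M$

$\hat M\leftarrow N_0^{-1}\sum_t\tilde\epsilon(o_t)z_t\Big[\tilde\epsilon(o_t)z_t+1\{|\omega_t|\le q\}\sum_{o\in\omega_t}\tilde\epsilon(o)z(\omega_t-o+o_t)\Big]^\top$

$\hat\Omega\leftarrow(\hat M+\hat M^\top)/2+q^{-1/2}I$

Return $\hat\theta=(\hat A^\top\hat\Omega^{-1}\hat A)^{-1}\hat A^\top\hat\Omega^{-1}\hat y$

---

**Theorem 2.** *There is a sequence $q_N\to\infty$, depending only on $m$, $\gamma$, $L$ and $(b_N)$, with the following property. Along any sequence of admissible environments whose profiles converge to a $G$ with nonsingular $\mathcal I(G)$, jLSTD with $q=q_N$ satisfies, for every $\kappa$,*

$$\limsup_{N\to\infty}\mathbb E\,\ell_\kappa\big(\sqrt N(\hat\theta-\theta)\big)\le\operatorname{tr}\big(Q\,\mathcal I(G)^{-1}\big).$$

The proof is given in Appendix B, and it also applies along subsequences of sample sizes. Applying it to nearly worst environments in shrinking neighborhoods, and using Theorem 1, gives the exact local minimax risk.

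**Corollary 1.** *Under the conditions of Theorem 1,*

$$\lim_{\kappa\to\infty}\lim_{\delta\to0}\limsup_{N\to\infty}\ \inf_{\hat\theta}\sup_{\mathcal M_N(G,\delta)}\mathbb E\,\ell_\kappa\big(\sqrt N(\hat\theta-\theta)\big)=\operatorname{tr}\big(Q\,\mathcal I(G)^{-1}\big).$$

*The same holds with $\liminf$ in place of $\limsup$.*

## 4. Examples

We first evaluate the bound in closed form. Let $\phi=\pm1$ be equally likely, and let the reward be an independent fair sign, so that $\theta=0$. For each feature value, a fraction $(1-\gamma)/2$ of the states always reverse the feature, and the others always preserve it. Every state has rate $\lambda$.

Then $F_*=1-\gamma^2$ and $F_0=(1-\gamma^2)^2$, and the latter is also the information of LSTD. One other visit reveals $\bar x$ without using rewards, so the penalty in (6) can be made zero. Hence

$$\mathcal I=e^{-\lambda}F_0+(1-e^{-\lambda})F_*=(1-\gamma^2e^{-\lambda})F_*.$$

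For $\gamma=0.99$ and $\lambda=1$, the scaled variances are about $50$ for the classical bound, $79$ for the attainable bound, and $2525$ for LSTD.

The penalty cannot always be avoided. Suppose one type has residuals $-1,1$ with equal probabilities, and another has residuals $-1,2$ with probabilities $2/3,1/3$. A function of one residual has $v_z=0$ under both types only if it is constant. Any use of that residual to learn the variance therefore incurs a penalty.

Finally, we show that later visits can be essential.

**Proposition 2.** *For every $k\ge1$, there are a profile $G$ with $m=1$ and $\mathcal I(G)>0$, and random admissible environments in scheme (T) with profiles converging to $G$, with the following property. For large $N$, every $z_t$ computed from $s_t$ and the earlier data satisfies*

$$\frac{\big(\sum_t\mathbb E[z_tx(o_t)]\big)^2}{N\sum_t\mathbb E[z_t^2\epsilon_t^2]}\le\frac{\mathcal I(G)}k.$$

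*The expectations include the draw of the environment, and $L$ depends on $k$.*

**Proof** Let $\phi\equiv1$, and draw each next state uniformly from $\lceil N/\lambda\rceil$ states. Give each state an independent uniform string $\beta\in\{0,1\}^k$. A visit picks a uniform coordinate $j$ and gives reward $\pm a_{j,\beta_j}$, where the $2k$ magnitudes are distinct numbers in $[1,1+\tau]$. If $\beta$ has odd parity, the reward is replaced by $\pm R$ with probability $1/2$. All signs are fair, so $\theta=0$.

Let $z$ indicate that $\omega$ shows all $k$ bits and that their parity is even. Then $v_z=0$, so

$$\mathcal I(G)\ge\frac{(1-\gamma)^2(1-e^{-\lambda/k})^k}{2(1+\tau)^2}.$$

By the Cauchy–Schwarz inequality, the ratio in the statement is at most $(1-\gamma)^2N^{-1}\sum_t\mathbb E[1/\mathbb E(\epsilon_t^2\mid s_t,\text{past})]$. The conditional variance is always at least $1$. After $l$ earlier visits, it is at least $R^22^{-l-2}$ unless those visits have shown all bits with even parity. The ratio is therefore at most

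$$(1-\gamma)^2\Big\{\frac12\int_0^1(1-e^{-\lambda y/k})^kdy+\frac{4e^\lambda}{R^2}\Big\}+o(1).$$

The integral is at most $(\lambda/k)^k/(k+1)$. Take $\lambda$ and $\tau$ small, and then $R$ large. (Q.E.D.)

## 5. Conclusion

Under Assumptions 1–3, we have found the local minimax risk of linear policy evaluation for every limiting profile with nonsingular information, and one estimator that attains it. Eq. (6) states exactly what is lost by having to learn the optimal instrument from few visits.

The results are asymptotic in $N$ with $m$ and $\gamma$ fixed. The sequence $q_N$ is not explicit, and we have not proved asymptotic normality of jLSTD. In scheme (I), the profile determines the law of the data up to relabeling of states. In scheme (T), it does not record which states follow which, so an estimator that exploits the transition graph may do better in particular environments. Finding that finer bound, and removing condition (1), remain open.

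## A. Proof of Theorem 1: The Lower Bound

We approximate $G$, compute the information of an i.i.d. mixture model, and then simulate the policy evaluation data from that model. Let $\tau>0$ be small, with $1/\tau$ an integer. Constants $C$ depend only on $L_0$.

### A.1. Approximating the Profile

*Rounding.* Round both features in $o$ by one deterministic map with finite range and error at most $\tau$. Call the new feature difference $\tilde x$. Round $r+(\tilde x-x)^\top\theta$ randomly and without bias to a neighboring point of $\tau\mathbb Z\cap[-R,R]$. Here $R$ is a large integer depending on $L_0$, with $|\tilde x^\top\theta|\le R-2$ for all pairs of rounded features.

The rounded observation $\tilde o$ satisfies $\mathbb E[\epsilon(\tilde o)\mid o]=\epsilon(o)$. Rounding thus preserves the Bellman constraint and balance, and does not decrease $\sigma^2$. Call the resulting profile $G_1$, and write $A_1,M_1$ for its quantities (2).

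Given an instrument $\tilde z$ for $G_1$, let $z$ be its conditional mean over the rounding. On $K=\infty$, let $z$ be $\tilde z$ evaluated at the rounded type. Distinct observations are rounded independently, so $f_z$ is the conditional mean of $f_{\tilde z}$. By (3) and Jensen's inequality, $M(z)\le M_1(\tilde z)$. Also $\mathbb E\tilde z^2\le L_0M_1(\tilde z)$, and $\bar x$ moves by at most $2\tau$. Therefore

$$A_1(\tilde z)u\le\Big(\sqrt{u^\top\mathcal I(G)u}+2\tau\sqrt{L_0}\,\|u\|\Big)\sqrt{M_1(\tilde z)},$$

which gives $\mathcal I(G_1)\preceq\mathcal I(G)+C\tau I$.

*Enlarging the support.* In (T), let $\pi$ be the law of the rounded feature. In (I), let it be uniform on the range of the rounding map. For each $c$ in its support, let $\mathcal O_c$ be the finite set of observations with current feature $c$, a grid reward, and next feature in that support.

Choose a type $P_c$ with full support on $\mathcal O_c$, next-feature law $\pi$, $P_c(\epsilon)=0$ and $P_c(\epsilon^2)\ge2$. This is possible by putting most of the reward mass at $\pm R$. Define a profile $G^\circ$ by drawing $c\sim\pi$, drawing $\lambda$ uniformly from $[1,2]$, and drawing $P$ uniformly from a small ball around $P_c$ in the affine space $\{P(1)=1,\ P(\epsilon)=0\}$. It is balanced by symmetry.

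Put $G_2=(1-\tau)G_1+\tau G^\circ$. The supremum (5) is convex in the profile, and $\mathcal I(G^\circ)\preceq F_*(G^\circ)\preceq CI$. Hence $\mathcal I(G_2)\preceq\mathcal I(G)+C\tau I$.

*Clipping the rates.* Obtain $G_3$ by clipping $\lambda$ to $[1/\Lambda,\Lambda]$, with $\Lambda\ge2$. Each finite level of (5) is now a finite-dimensional quadratic problem. Its coefficients converge to those of $G_2$ as $\Lambda\to\infty$, and the limiting quadratic form is positive definite because of $G^\circ$. Its maximum therefore converges.

By (7), the levels above $k_0$ total at most $\mathbb E_{G_3}[(\bar x^\top u)^2/\sigma^2;K>k_0]$. As $\Lambda\to\infty$ and then $k_0\to\infty$, this tends to the maximum of level $\infty$ for $G_2$. Thus every limit point of the bounded matrices $\mathcal I(G_3)$ is at most $\mathcal I(G_2)$. We fix $\Lambda\ge1/\tau$ so large that

$$\mathcal I(G_3)\preceq\mathcal I(G)+C\tau I.\tag{8}$$

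As $\tau\to0$, we have $G_3\to G$. In particular, $F_*(G_3)$ is nonsingular for small $\tau$.

### A.2. A Least Favorable Mixture

Let $\Pi=(\bar\lambda/\lambda)G_3$, where the constant $\bar\lambda$ makes $\Pi$ a probability measure. Then $\bar\lambda=\mathbb E_\Pi\lambda$. For small $h\in\mathbb R^m$, define

$$P^h=\Big(1+\frac{\bar x^\top h}{\sigma^2-P(\epsilon x)^\top h}\,\epsilon\Big)P.$$

Substitution shows that $P^h$ is a probability law with $P^h(\epsilon-x^\top h)=0$. It thus satisfies the Bellman constraint at $\theta+h$.

Let $a(\lambda,P)\in\mathbb R^m$ be bounded with $\mathbb E_\Pi a=0$. Draw $(\lambda,P)$ from $(1+h^\top a)\Pi$, draw a Poisson($\lambda$) sample $\omega$ from $P^h$, and observe $X=(\phi,\omega)$.

The complete data have a smooth positive density and continuous Fisher information, so their model is differentiable in quadratic mean. This property passes to any statistic, whose score is the conditional mean of the complete score (Le Cam & Yang, 1988). The score of $X$ at $h=0$ is therefore

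$$S+\mathbb E[a\mid X],\qquad S=\mathbb E\Big[z^*\sum_{o\in\omega}\epsilon(o)\,\Big|\,X\Big].$$

Let $J_a$ be its covariance. For scalar $z$ supported on finitely many levels, Lemma 1 and the identity $(k+1)p_{k+1}(\lambda)=\lambda p_k(\lambda)$ give

$$\mathbb E f_z^2=\bar\lambda M(z),\qquad\mathbb E[f_zS^\top]=\bar\lambda A(z),\qquad\mathbb E[f_za]=0,\tag{9}$$

with $A$ and $M$ evaluated at $G_3$. For the middle identity, note that on $k+1$ draws from $P$ we have $\mathbb E[f_z\sum_o\epsilon(o)]=(k+1)\sigma^2\,\mathbb Ez$. Taking $z=1\{K=1\}\hat P(x)^\top u$ in (9) shows that $J_a$ is nonsingular.

Let $S^*$ be the coordinatewise residual of $S$ after projection onto the closed span of the nuisance scores $\mathbb E[a\mid X]$. Fix $u$ and put $f=u^\top S^*$. Then $\mathbb E[f\mid\lambda,P]=0$ almost surely. We claim that $f=f_z$ for some possibly unbounded $z$. The algebraic step is a finite-alphabet case of Hoeffding (1977).

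Fix $c$. The mean of $f$ on $k$ draws from $P$ is a homogeneous polynomial $H_k(P)$ of degree $k$. For almost every $P$ in the ball defining $G^\circ$, the series $\sum_k\lambda^kH_k(P)/k!$ converges absolutely and vanishes for almost every $\lambda\in[1,2]$. Hence every $H_k$ vanishes on that ball.

By homogeneity, $H_k$ vanishes on a relatively open part of the hyperplane $\{\nu\in\mathbb R^{\mathcal O_c}:\nu(\epsilon)=0\}$, and so on all of it. Thus $H_0=0$, and $H_k$ is divisible by $\nu(\epsilon)$. Symmetric functions on $\mathcal O_c^k$ correspond bijectively to homogeneous polynomials of degree $k$. Under this correspondence, $f_z$ becomes $k\,\nu(\epsilon)\,\nu^{\otimes(k-1)}(z)$. This proves the claim.

Restricting $z$ to $K<k_0$ gives the function $f\,1\{|\omega|\le k_0\}$, which converges to $f$ in $L^2$. By (9) and (5),

$$\mathbb Ef^2=2\,\mathbb E[fS^\top u]-\mathbb Ef^2\le\bar\lambda\,u^\top\mathcal I(G_3)u.$$

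Choose $a$ so that the score is close to $S^*$ in $L^2$. With (8), this gives

$$J_a\preceq\bar\lambda\big(\mathcal I(G)+C\tau I\big).\tag{10}$$

### A.3. Simulating the Data

Take $n=\lceil(1+\tau)N/\bar\lambda\rceil$ states, with $(\lambda^\circ_s,P_s)$ drawn independently from $(1+h^\top a)\Pi$, where $h=O(n^{-1/2})$. At state $s$, draw the reward and next feature from $P_s^h$. Then choose among the states with that feature, with probabilities proportional to $\lambda^\circ$. This environment has parameter $\theta+h$. In (I), let $d(s)\propto\lambda^\circ_s$.

The following statements hold with probability tending to one. Every feature value in the support of $\pi$ occurs. In (T), the features form a Markov chain whose kernel converges to a positive kernel with stationary law $\pi$. The mixing time is therefore bounded, and every state-to-state probability is $O(1/N)$. Thus Assumption 3 holds.

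In both schemes, $Nd(s)/\lambda_s^\circ\to1/(1+\tau)$ uniformly in $s$. By the law of large numbers, the profile converges to $G_3$ with rates divided by $1+\tau$. For small $\tau$, and $L$ large in terms of $L_0$, the environment belongs to $\mathcal M_N(G,\delta)$.

Now suppose we are given the mixture observations $X_1,\dots,X_n$ of these states. They contain the feature map. For each feature value $c$, collect the pairs $(s,o)$ from all states with that feature, and shuffle them into a pile. Given the environment, the piles are independent initial segments of i.i.d. sequences with $s\propto\lambda_s^\circ$ and $o\sim P_s^h$. Their lengths are Poisson.

To simulate (T), start at a fixed pile, remove its first pair, move to the pile named by the next feature, and repeat. Pile $c$ has $(1+\tau+o_p(1))N\pi(c)$ pairs, and $N$ steps require $(1+o_p(1))N\pi(c)$ of them. Thus no pile runs out, with probability tending to one. For (I), use a single pile.

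Every policy evaluation estimator therefore gives a randomized estimator of $h$ from $X_1,\dots,X_n$. Its risk is at most the supremum in Theorem 1, plus $o(1)$.

We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It concerns i.i.d. models that are differentiable in quadratic mean with nonsingular information $J$, and bowl-shaped losses of $\sqrt n(\hat h-h)$. It states that the supremum, over finite sets of values of $\sqrt n\,h$, of the lower limit of the maximal risk is at least the mean loss under $\mathcal N(0,J^{-1})$.

Since $N/n\to\bar\lambda/(1+\tau)$, our lower bound is the mean of $\ell_\kappa$ under a centered normal law with covariance

$$\frac{\bar\lambda}{1+\tau}J_a^{-1}\succeq\frac1{1+\tau}\big(\mathcal I(G)+C\tau I\big)^{-1},$$

by (10). This mean is monotone in the covariance, by Anderson's lemma. Letting $\tau\to0$ completes the proof. (Q.E.D.)

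## B. Proof of Theorem 2: The Efficient Estimator

### B.1. Proof of Lemma 2

Here $n$ is the number of blocks. Constants $C$ depend on $L$ and on the function considered, and all $o(1)$ terms are uniform over admissible environments. Fix $\Lambda\ge1$. Call $s$ *light* if $\lambda_s\le\Lambda$, and *heavy* otherwise. By (1),

$$b\sum_{\text{light}}d(s)\rho(s)=o(1),\qquad\sum_{\text{heavy}}d(s)\frac{1+\rho(s)}{\lambda_s}\le\frac1\Lambda+o(1).\tag{11}$$

The number $k_e=k_e(s)$ of visits to $s$ in block $e$ satisfies

$$\mathbb Ek_e=b\,d(s),\qquad\mathbb E[k_e(k_e-1)]\le2b\,d(s)\rho(s).\tag{12}$$

*Step 1: the observations at one state.* Let $\omega$ collect the observations at $s$ from all but one or two blocks.

Suppose $s$ is light. By (12), the probability that some block visits it twice is at most $\Lambda\rho(s)$. A given block visits it with probability between $bd(s)(1-\rho(s))$ and $bd(s)$. By the strong Markov property, the observation at the first visit has law $P_s$. Poisson approximation of the binomial now puts $\omega$ within total variation $2\Lambda\rho(s)+o(1)$ of a Poisson($\lambda_s$) sample from $P_s$.

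Suppose $s$ is heavy. By (12) and Chebyshev's inequality,

$$\Pr(|\omega|<\lambda_s/2)\le C(1+\rho(s))/\lambda_s.\tag{13}$$

For any monomial $\chi$, the sum $\sum_{o\in\omega}(\chi(o)-P_s(\chi))$ is a sum of martingale differences, with second moment at most $C\lambda_s$. Average over heavy states using (11), and let $N\to\infty$ and then $\Lambda\to\infty$. We find that $\omega$ approaches $(\infty,P_s)$ in probability. The Poisson sample does the same.

Since $g$ is uniformly continuous, and $o_t$ is independent of $\omega_t$ given $s_t$, the bias in (i) tends to zero.

*Step 2: concentration.* Remove block $e$ from $\sum_tg(o_t,\omega_t)$. Its own terms total $O(b)$. At a state it visits, let $k$ be the total count from the other blocks. The terms of block $e'$ change by at most

$$Ck_{e'}\min\{1,\,k_e/(1+k-k_{e'})\}.$$

The block with the largest count contributes at most $Cb$. All others have $k-k_{e'}\ge k/2$, and together they contribute at most $2Ck_e$. Block $e$ visits at most $b$ states, so the total change is $O(b^2)$. By the Efron–Stein inequality, the average has variance $O(nb^4/N^2)=O(b^3/N)=o(1)$. This proves (i).

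*Step 3: the second moment of $U$.* Let $U_e$ be the part of $U$ from block $e$. Given the other blocks, it is a sum of martingale differences. Thus $\mathbb EU=0$, and Step 1 gives

$$N^{-1}\sum_e\mathbb E[U_eU_e^\top]=\mathbb E_G[\sigma^2zz^\top]+o(1).\tag{14}$$

Let $\omega(s)$ now exclude blocks 1 and 2. Let $\Delta_e(s)$ be the change in $z(\omega(s))$ when block $e$ is added, and put

$$D_1=\sum_{t\in1}\epsilon_t\Delta_2(s_t),\qquad D_2=\sum_{t'\in2}\epsilon_{t'}\Delta_1(s_{t'}).$$

The variable $U_1-D_1$ does not involve block 2, over which $U_2$ has mean zero. Likewise, $U_2-D_2$ does not involve block 1, over which $D_1$ has mean zero. Hence $\mathbb E[U_1U_2^\top]=\mathbb E[D_1D_2^\top]$. This is the cancellation familiar from the Skorokhod isometry.

Stability gives $\|\Delta_2(s)\|\le Ck_2/(1+\sum_{e\ne1}k_e)$. By exchangeability, (12) and (13),

$$n\,\mathbb E\|\Delta_2(s)\|^2\le C\,\mathbb E\frac{\sum_{e\ne1}k_e^2}{(1+\sum_{e\ne1}k_e)^2}\le C\min\Big\{1,\frac{1+\rho(s)}{\lambda_s}\Big\}.$$

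By martingale orthogonality and (11), the light part of $D_1$ has second moment at most $CN/n^2$. Its heavy part has second moment at most $CN(1/\Lambda+o(1))/n^2$. The same holds for $D_2$. Dropping the heavy states therefore changes $n(n-1)\mathbb E[D_1D_2^\top]/N$ by at most $C\Lambda^{-1/2}+o(1)$.

*Step 4: the light states.* Fix $t$ in block 1 and $t'$ in block 2, and restrict to the event that $s_t$ and $s_{t'}$ are light. Let $R_2$ be $\Delta_2(s_t)$ minus its value when block 2 is cut off before $t'$. Define $R_1$ symmetrically.

The subtracted terms contribute nothing. The first is killed by conditioning on the other blocks and on block 2 up to $s_{t'}$. The second is killed by conditioning on the other blocks and on block 1 up to $s_t$. The $(t,t')$ term of $\mathbb E[D_1D_2^\top]$ is thus $\mathbb E[\epsilon_t\epsilon_{t'}R_2R_1^\top]$.

This bounded product vanishes unless $s_{t'+j}=s_t$ and $s_{t+l}=s_{t'}$ for some $0\le j,l<b$. Write $p^j$ for the $j$-step transition probability. The probability that this happens with $(j,l)\ne(0,0)$ is at most

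$$\sum_{(j,l)\ne(0,0)}\ \sum_{s,s'\text{ light}}d(s)\,p^l(s'|s)\,d(s')\,p^j(s|s')\le\frac{\Lambda b}N\sum_{\text{light}}d(s)\rho(s)=o(1/N).$$

The probability that $s_t=s_{t'}$ and either block visited this state earlier is at most $2\sum_{\text{light}}d(s)^2\rho(s)=o(1/N)$. Outside these events, the product equals

$$1\{s_t=s_{t'}\}\,\epsilon_t\epsilon_{t'}\,[z(\omega+o_{t'})-z(\omega)]\,[z(\omega+o_t)-z(\omega)]^\top.$$

On light states, this variable has mean $\sum_{\text{light}}d(s)^2\,\mathbb E[v_zv_z^\top\mid s]$. There are $n(n-1)b^2=(1+o(1))N^2$ pairs of times in distinct blocks. By Step 1, their total divided by $N$ is

$$\mathbb E_G[\lambda v_zv_z^\top;\lambda\le\Lambda]+o(1).$$

By (4), the omitted part $\lambda>\Lambda$ is $O(1/\Lambda)$. Add (14), and let $N\to\infty$ and then $\Lambda\to\infty$. This proves (ii). (Q.E.D.)

### B.2. Estimating the Weights

Let $z=(\psi_1,\dots,\psi_q)^\top$, and evaluate $A$ and $M$ at the environment's own profile. Put

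$$\Omega=\mathbb E[\sigma^2zz^\top+\lambda v_zv_z^\top1\{K<q\}]+q^{-1/2}I.$$

By the scaling of the dictionary and (4), $\|A\|$ and $\operatorname{tr}M$ are bounded uniformly in $q$. The part of $M$ omitted from $\Omega$ has norm $O(1/q)$. For large $q$, it follows that

$$M+q^{-3}I\preceq\Omega\preceq M+q^{-1/2}I,\qquad\|\Omega^{-1}\|\le q^{1/2}.\tag{15}$$

Let $\hat\Omega(\theta)$ denote $\hat\Omega$ computed with the true residuals. It is a quadratic polynomial in $\theta$, and Lemma 2(i) applies to its coefficients. The calculation in Lemma 1 shows that its population counterpart is $\Omega$. For fixed $q$, Lemma 2 therefore gives uniform convergence to zero of

$$\hat A-A,\qquad\hat\Omega(\theta)-\Omega,\qquad N^{-1}\mathbb E[UU^\top]-M.$$

Choose $q=q_N\to\infty$ so slowly that $q^8\le N$ and all three norms are at most $q^{-3}$ with probability tending to one, uniformly over admissible environments. This choice does not involve $G$.

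Now let the profiles converge to $G$. For a fixed finitely supported coefficient vector $w$, (15) gives

$$u^\top A^\top\Omega^{-1}Au\ge2w^\top Au-w^\top Mw-q^{-1/2}\|w\|^2.$$

By continuity in the profile, the right side converges to the objective (5) at $G$ for the instrument $\sum_jw_j\psi_j$. Apply Lemma 3, and cover the unit sphere of vectors $u$ by finitely many neighborhoods. This yields

$$B:=A^\top\Omega^{-1}A\succeq\mathcal I(G)-o(1)I.\tag{16}$$

Lemma 3 also shows that finitely many rows of $A$ already have rank $m$ at $G$. Thus $A^\top A$ stays uniformly positive definite.

We have $\hat y-\hat A\theta=U/N_0$ and $\mathbb E\|U\|^2=O(N)$. Hence $\tilde\theta-\theta=O_p(N^{-1/2})$, and

$$\|\hat\Omega-\Omega\|=O_p(q^{-3}+qN^{-1/2})=O_p(q^{-3}).$$

Let $W=B^{-1}A^\top\Omega^{-1}$, and let $\hat W$ be its sample version. By (15), $\hat\Omega^{-1}-\Omega^{-1}=O_p(q^{-2})$. With (16), this gives $\hat W-W=O_p(q^{-3/2})$. Therefore

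$$\sqrt N(\hat\theta-\theta)=\frac{\sqrt N}{N_0}WU+o_p(1).$$

The second moment matrix of the leading term is at most

$$(1+o(1))\,W(M+q^{-3}I)W^\top\preceq(1+o(1))\,W\Omega W^\top=(1+o(1))B^{-1}.$$

The loss $\ell_\kappa$ is bounded, uniformly continuous and at most $y^\top Qy$. The theorem now follows from (16). (Q.E.D.)
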